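# Continuous canonical forms for privacy-preserving tensor networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix product state (MPS) published in a univocal canonical form reveals nothing beyond the function that it computes. Two models with almost equal predictions can nevertheless be published with very different parameters. In this work we ask how much the bond dimension must be increased in order to remove this effect. First, we show that the effect occurs for the skeleton canonical form next to models that ignore their irrelevant features. Then, we find the exact threshold: a canonical form that is continuous on all complex MPS exists if and only if every bond is at least as wide as the number of free parameters on its smaller side. In doing so, we construct an explicit canonical form with no poles and no residual gauge, which is Hölder continuous with exponent $1/N$ on $N$ sites, even where ranks drop. Finally, we determine the cost of higher regularity. For physical dimension $d$, exponent $1/r$ costs bond dimension $d^{N/2r}$ up to polynomial factors, and a canonical form that is Lipschitz, or holomorphic on all full-rank MPS, allows no compression at all. The exact threshold extends to all tree tensor networks.

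## 1 Introduction

Two training sets that differ in one record rarely produce the same model. At best, they produce models whose predictions are close. If the model is to be made public, can its parameters be chosen so that they are close as well?

Pozas-Kerstjens *et al.* [1] solved the exact version of this problem for matrix product states. They gave a canonical form that depends only on the function computed, so that white-box access to it is no more informative than black-box access. Their form is holomorphic outside an exceptional set of measure zero, which they discard because training does not end there. Later work has applied this protection to tensorized neural networks and clinical models [2, 3]. The minimal canonical form of Ref. [4] is defined for every tensor, but it leaves a unitary gauge unfixed.

A model can be close to the exceptional set without belonging to it, so one would like to remove this set. Obstructions to doing so are known in several settings. Continuous canonical forms need not exist for linear systems [5] or for common group actions in machine learning [6]. Characteristic classes obstruct the continuous choice of tensors for families of infinite MPS [7, 8]. They also force continuous models of some families of ground states to output a state orthogonal to the correct one [9].

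Privacy, however, offers a freedom that gauge fixing does not have. The published network need not be a gauge transform of the trained one. Any network computing the same function will do, including a wider one. With exponentially wide bonds one can publish the full table of the function, which depends on it linearly. We therefore ask *how wide the bonds must be for a canonical form to have a given regularity everywhere*. To our knowledge this question has not been considered before. For MPS with $N$ sites, physical dimension $d$ and bond dimension $b$, our answers are the following.

**Theorem 1 (Informal version).** *A continuous canonical form exists if and only if each published bond is at least as wide as the dimension of the set of MPS on its smaller side. At the central bond this is about $N(d-1)b^2/2$. Below this threshold, every continuous rule publishes some model as a tensor orthogonal to it.*

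**Theorem 2 (Informal version).** *Bond dimension $d^{N/2r}$ is necessary and, up to a polynomial factor, sufficient for a canonical form with Hölder exponent $1/r$. In particular, the best exponent available at polynomial size is of order $(\log N)/N$. A canonical form that is holomorphic on all full-rank MPS needs the bond dimensions of an arbitrary tensor.*

The construction starts from the skeleton decomposition [10], in the oversampled version used for streaming approximation [11]. That decomposition contains pseudoinverses, which blow up when a rank drops. The new step is to share each pseudoinverse between its two neighboring tensors, in proportion to the number of sites on each side. We prove that this cancels all the singularities.

The article is organized as follows. Section 2 illustrates the problem in a toy example, and Section 3 fixes the setting. Sections 4 and 5 contain the formal statements and proofs of the two theorems. Section 6 evaluates the bounds, and Section 7 discusses limitations and open questions. The appendices treat well-conditioned constructions, full-rank models, trees and real parameters.

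## 2 A leak at the poles of the canonical form

Take $d=b=2$, $N\ge4$, and the feature map $\psi(x)=(1-x,x)$ used in Ref. [1]. A tensor $M$ defines the model $f(\boldsymbol x)=M\cdot\psi(x_1)\otimes\dots\otimes\psi(x_N)$. Let $Q_j$ be the $2\times2$ matrix obtained from $M$ by setting to $1$ all indices except those at sites $j$ and $j+1$. The canonical form of Ref. [1] inverts $Q_2,\dots,Q_{N-1}$.

If the model ignores a feature $x_j$ with $1<j<N$, the two rows of $Q_j$ coincide. Thus, models that have learned to discard an irrelevant feature lie in the exceptional set. To see what happens nearby, let $o=(1,1)^T$, $z=(1,-1)^T$, and

$$M=o^{\otimes N}+\epsilon\,(1,t)^T\otimes z^{\otimes(N-1)},\qquad t\in[-1,1].$$

This model differs from the constant function $1$ by at most $|\epsilon|$ on $[0,1]^N$. For $\epsilon\neq0$ the matrices $Q_j=oo^T+\epsilon zz^T$ are invertible. The second canonical tensor, with its left bond index set to $2$, is

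$$(oo^T+\epsilon t\,zz^T)\,Q_2^{-1}=\tfrac12\,(oo^T+t\,zz^T).$$

Its trace is $1+t$, however small $\epsilon$ is. The number $t$ can be read from two published parameters even when its effect on the predictions is negligible. This is consistent with Ref. [1], where the black box has infinite precision. It shows that holomorphy outside a null set gives no uniform control on the published parameters.

## 3 Canonical forms with wider bonds

Fix $N\ge2$, $d\ge2$ and $b\ge1$. An output leg is treated as one more site. Scalars are complex, and the norm of a vector, matrix or tensor is the Euclidean norm of its entries unless stated otherwise.

### 3.1 Matrix product states

For widths $\boldsymbol m=(m_1,\dots,m_{N-1})$, with $m_0=m_N=1$, the set of white boxes $\mathcal W_{\boldsymbol m}$ consists of the collections $A$ of matrices $A_j^s\in\mathbb C^{m_{j-1}\times m_j}$, where $1\le j\le N$ and $1\le s\le d$. We put $\|A\|=\max_j\|A_j\|$. The black box of $A$ is the tensor

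$$\pi(A)_{s_1\dots s_N}=A_1^{s_1}\cdots A_N^{s_N}.$$

The unfolding $M_{(k)}$ of a tensor $M$ is the matrix whose rows are indexed by the first $k$ legs. Every nonzero tensor has an MPS representation whose widths equal the ranks of its unfoldings [12].

Let $\mathcal B_k\subset(\mathbb C^d)^{\otimes k}$ be the set of tensors on $k$ sites whose unfoldings have rank at most $b$. The set of trained models is $\mathcal B=\mathcal B_N$. Each $\mathcal B_k$ is a closed algebraic cone. Its dimension is the number of parameters minus the dimension of the gauge group [13, 14]:

$$\delta_k=\sum_{j=1}^k d\,b_{j-1}b_j-\sum_{j=1}^{k-1}b_j^2,\qquad b_j=\min(b,d^j,d^{k-j}).$$

Thus $\delta_k\le kdb^2$, and $\delta_k=k(d-1)b^2+O(1)$ for fixed $d$ and $b$. The *full-rank* models are those with $\operatorname{rank}M_{(k)}=\min(b,d^k,d^{N-k})$ for all $k$. They form a complex manifold $\mathcal B^\circ$, dense in $\mathcal B$ [14].

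Two properties follow directly from the rank conditions.

- **(P1)** Contracting the last $N-k$ legs of $M\in\mathcal B$ with any vector gives an element of $\mathcal B_k$. Contracting the first $k$ legs gives an element of $\mathcal B_{N-k}$.
- **(P2)** If $u\in\mathcal B_k$ and $v\in\mathcal B_l$, then $u\otimes v\in\mathcal B_{k+l}$. In particular, $\delta_k$ is nondecreasing in $k$.

### 3.2 Regularity of canonical forms

A *canonical form of widths $\boldsymbol m$* is a map $\alpha:\mathcal B\to\mathcal W_{\boldsymbol m}$ with $\pi\circ\alpha=\mathrm{id}$. The published parameters $\alpha(M)$ compute the trained function exactly and depend on nothing else, so the privacy argument of Ref. [1] applies to them.

We call $\alpha$ *$\gamma$-Hölder* if on every bounded subset of $\mathcal B$ it satisfies $\|\alpha(M)-\alpha(M')\|\le C\|M-M'\|^\gamma$ for some $C$, and *Lipschitz* if $\gamma=1$. Every Lipschitz attack on the parameters then induces a $\gamma$-Hölder attack on the black box. The converse also holds, since reading one parameter is a linear attack.

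Nothing is lost by defining $\alpha$ everywhere. A canonical form that is given only on a dense subset, and is uniformly continuous on its bounded parts, extends to a continuous canonical form on $\mathcal B$.

## 4 Continuous canonical form in MPS

**Theorem 1.** *For widths $\boldsymbol m$, the following are equivalent.*

1. *$m_k\ge\min(\delta_k,\delta_{N-k})$ for all $1\le k<N$.*
2. *There is a $1/N$-Hölder canonical form of widths $\boldsymbol m$.*
3. *There is a continuous canonical form of widths $\boldsymbol m$.*
4. *There is a continuous map $\alpha$ from the unit-norm elements of $\mathcal B$ to $\mathcal W_{\boldsymbol m}$ such that $\pi(\alpha(M))$ is never orthogonal to $M$.*

The implications $2\Rightarrow3\Rightarrow4$ are immediate. We prove the other two in turn.

### 4.1 The obstruction

We use rational cohomology and two standard facts [15]. First, if a complex line bundle has $m$ continuous sections with no common zero, the $m$-th power of its first Chern class vanishes. Second, by the Gysin sequence, the classes that pull back to zero on the unit circle bundle of a line bundle are the multiples of its first Chern class.

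*Proof of $4\Rightarrow1$.* Fix $k$, and write $m=m_k$, $p=\delta_k$ and $q=\delta_{N-k}$. The projective varieties $\mathbb P\mathcal B_k$ and $\mathbb P\mathcal B_{N-k}$ have dimensions $p-1$ and $q-1$. Let $\Lambda,\Lambda'$ be their tautological line bundles, with first Chern classes $x,y$. The top power of each class evaluates to the degree of the variety, up to sign. On the product of the two varieties we therefore have

$$x^p=y^q=0,\qquad x^{p-1}y^{q-1}\ne0 .$$

The unit circle bundle of $\Lambda\otimes\Lambda'$ is

$$\mathcal S=\{u\otimes v:\ u\in\mathcal B_k,\ v\in\mathcal B_{N-k},\ \|u\|=\|v\|=1\},$$

and it lies in $\mathcal B$ by (P2). Cutting $\alpha(M)$ at bond $k$ gives $\pi(\alpha(M))=\sum_{i=1}^m l_i(M)\otimes r_i(M)$, with $l_i$ and $r_i$ continuous.

For $M=u\otimes v$, the vectors $\langle u,l_i(M)\rangle u$ do not depend on the phase of $u$. They define $m$ sections of the pullback of $\Lambda$ to $\mathcal S$. At a common zero, $\pi(\alpha(M))$ would be orthogonal to $M$. Hence there is no common zero, $x^m$ vanishes on $\mathcal S$, and $x^m=(x+y)\xi$ for some class $\xi$ on the product.

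Suppose that $m<\min(p,q)$, and define

$$\omega=\sum_{i=0}^m(-1)^i\,x^{p-1-m+i}\,y^{q-1-i}.$$

Multiplication by $x+y$ makes the sum telescope:

$$(x+y)\,\omega=x^{p-1-m}y^q+(-1)^mx^py^{q-1-m}=0 .$$

It follows that $x^m\omega=0$. But direct multiplication gives $x^m\omega=x^{p-1}y^{q-1}\neq0$, a contradiction. ∎

### 4.2 The construction

For $\kappa\geq1$, call a linear map $P_k:(\mathbb C^d)^{\otimes k}\to\mathbb C^{n_k}$ a *$\kappa$-sketch* if

$$\|u\|\le\kappa\|P_ku\|\quad\text{and}\quad\|P_k(u-u')\|\le\|u-u'\|\qquad\text{for all }u,u'\in\mathcal B_k .$$

We set $P_0=1$. Sketches are public and are chosen independently of the model. Their existence follows from a standard dimension argument for hitting sets, in the spirit of Ref. [16]. Let $\psi:[0,1]\to\mathbb R^d$ be any analytic feature map with linearly independent components.

**Lemma 3.** *For some finite $\kappa$ there is a $\kappa$-sketch with $n_k=\delta_k$ whose rows are multiples of vectors $\psi(x_1)\otimes\dots\otimes\psi(x_k)$.*

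*Proof.* Given a closed algebraic cone, pick a nonzero point in each irreducible component of positive dimension. These finitely many tensors define nonzero analytic functions of $(x_1,\dots,x_k)$, so there is an input at which none of them vanishes. The kernel of the corresponding row meets the cone in a cone of smaller dimension.

Starting from $\mathcal B_k$, after $\delta_k$ steps only the origin is left. Rescale the resulting matrix to have operator norm one. Compactness of the unit sphere of $\mathcal B_k$ gives $\kappa$. ∎

For later use we allow the sites to be grouped into $r$ blocks, with boundaries $0=k_0<\dots<k_r=N$. Theorem 1 needs only $r=N$. Let $s$ run over the joint physical index of block $j$. Let $M_j^s$ be the $d^{k_{j-1}}\times d^{N-k_j}$ matrix obtained from $M$ by fixing that index. Define

$$\Omega_j^s=P_{k_{j-1}}M_j^sP_{N-k_j}^T\quad(1\le j\le r),\qquad Y_j=P_{k_j}M_{(k_j)}P_{N-k_j}^T\quad(1\le j<r).$$

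Take a singular value decomposition $Y_j=U_j\Sigma_jV_j^\dagger$, keeping only the nonzero singular values. Let $W_j=U_j$ if $n_{k_j}\le n_{N-k_j}$, and $W_j=V_j$ otherwise. We factor the pseudoinverse as $Y_j^+=H_jG_j$ and define the canonical tensors by

$$H_j=V_j\Sigma_j^{-(1-j/r)}W_j^\dagger,\qquad G_j=W_j\Sigma_j^{-j/r}U_j^\dagger,\qquad \hat A_j^s=G_{j-1}\,\Omega_j^s\,H_j,\tag{1}$$

with $G_0=H_r=1$. If $Y_j=0$, then $G_j=H_j=0$. The bond after block $j$ has width $\min(n_{k_j},n_{N-k_j})$.

The exponents of the two negative powers in each $\hat A_j$ add up to $1-1/r$. The next lemma shows that a total below one is enough for continuity. We state it for any number of legs, and write $K\cdot_i\Omega$ for the action of a matrix $K$ on leg $i$ of $\Omega$.

**Lemma 4.** *Let $a_1,\dots,a_g>0$ and $\gamma=1-\sum_ia_i>0$. Let each $f_i(x)$ be either $|x|^{-a_i}$ or $\operatorname{sgn}(x)|x|^{-a_i}$, with $f_i(0)=0$. Let $\Omega$ be a tensor with legs $0,\dots,g$, and let $Z_1,\dots,Z_g$ be Hermitian matrices of rank at most $R$ such that*

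$$\|w\cdot_i\Omega\|\le\kappa\|wZ_i\|\quad\text{for every row vector }w\text{ and every }1\le i\le g.\tag{2}$$

*Put $F=(\mathbb 1\otimes f_1(Z_1)\otimes\dots\otimes f_g(Z_g))\,\Omega$. Let $\Omega',Z_i'$ satisfy the same hypotheses, and define $F'$ likewise. If $\|\Omega-\Omega'\|\le\epsilon$ and $\|Z_i-Z_i'\|\le\epsilon$ for all $i$, then*

$$\|F-F'\|\le\big(2\kappa\sqrt{gR}+3g\kappa+1\big)\,\epsilon^\gamma .$$

*Proof.* We may assume $\epsilon>0$. Cut off the singularities at scale $\epsilon$ by setting

$$h_i(x)=f_i(x)\min(1,|x|/\epsilon)^{1+a_i}.$$

Then $|h_i|\le\epsilon^{-a_i}$, and $xh_i(x)$ has Lipschitz constant at most $2\epsilon^{-a_i}$. Define $F_\epsilon$ and $F_\epsilon'$ with $h_i$ in place of $f_i$.

First we bound the effect of the cutoff. Expand $\Omega$ in eigenbases of the $Z_i$, so that each entry $\Omega_\nu$ comes with eigenvalues $\lambda_1,\dots,\lambda_g$. By (2), the slice of $\Omega$ along an eigenvector with eigenvalue $\lambda_i$ has norm at most $\kappa|\lambda_i|$. Entries with a zero eigenvalue thus vanish, and the others satisfy $\sum_\nu|\Omega_\nu|^2\lambda_i^{-2}\le\kappa^2R$ for each $i$.

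Let $\lambda=\min_i|\lambda_i|$. The corresponding entry of $F-F_\epsilon$ is zero if $\lambda\ge\epsilon$. Otherwise its modulus is at most $\lambda^{\gamma-1}|\Omega_\nu|\le\epsilon^\gamma|\Omega_\nu|/\lambda$. Since $\lambda^{-2}\le\sum_i\lambda_i^{-2}$,

$$\|F-F_\epsilon\|\le\kappa\sqrt{gR}\,\epsilon^\gamma,\tag{3}$$

and the same bound holds for $F'-F_\epsilon'$.

Next we compare $F_\epsilon$ with $F_\epsilon'$. For Hermitian matrices and a Lipschitz function $\varphi$ one has $\|\varphi(Z)-\varphi(Z')\|\le\operatorname{Lip}(\varphi)\|Z-Z'\|$ [17]. This is seen by taking matrix elements between eigenvectors of $Z$ and of $Z'$. Put $K_i=h_i(Z_i)-h_i(Z_i')$. Then

$$K_iZ_i=\big[h_i(Z_i)Z_i-h_i(Z_i')Z_i'\big]+h_i(Z_i')(Z_i'-Z_i),$$

so $\|K_iZ_i\|\le3\epsilon^{1-a_i}$. Applying (2) to each row of $K_i$ gives $\|K_i\cdot_i\Omega\|\le3\kappa\epsilon^{1-a_i}$.

Now replace $h_i(Z_i)$ by $h_i(Z_i')$ in $F_\epsilon$, one leg at a time. The matrix on any other leg $l$ has operator norm at most $\epsilon^{-a_l}$, so each replacement costs at most $3\kappa\epsilon^\gamma$. Finally, replacing $\Omega$ by $\Omega'$ costs at most $\epsilon^\gamma$. Together with (3), this proves the claim. ∎

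**Proposition 5.** *If the $P_k$ are $\kappa$-sketches, the tensors (1) depend only on $M$. For all $M,M'\in\mathcal B$ they satisfy*

$$\hat A_1^{s_1}\cdots\hat A_r^{s_r}=M_{s_1\dots s_r},\qquad\|\hat A_j(M)-\hat A_j(M')\|\le16\kappa\sqrt b\,\|M-M'\|^{1/r}.$$

*Proof.* The identity is clear for $M=0$. Otherwise, take an MPS $B_1,\dots,B_r$ for $M$, with the blocks as sites, whose widths equal the ranks of the unfoldings. Cutting it gives $M_{(k_j)}=L_jR_j$, with $L_j$ injective and $R_j$ surjective.

By (P1), the column space of $L_j$ lies in $\mathcal B_{k_j}$, so $J_j=P_{k_j}L_j$ is injective. Similarly, $K_j=R_jP_{N-k_j}^T$ is surjective. With $J_0=K_r=1$ we have $\Omega_j^s=J_{j-1}B_j^sK_j$ and $Y_j=J_jK_j$. Hence $Y_j^+=K_j^+J_j^+$ and $K_jY_j^+J_j=\mathbb 1$, so

$$\hat A_1^{s_1}\cdots\hat A_r^{s_r}=\Omega_1^{s_1}Y_1^+\Omega_2^{s_2}\cdots Y_{r-1}^+\Omega_r^{s_r}=B_1^{s_1}\cdots B_r^{s_r}.$$

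We turn to the estimate. By (P1) and the two sketch inequalities, every column vector $v$ and row vector $w$ satisfy

$$\begin{aligned}\sum_s\|\Omega_j^sv\|^2&\le\|M_{(k_j)}P_{N-k_j}^Tv\|^2\le\kappa^2\|Y_jv\|^2&&(j<r),\\ \sum_s\|w\Omega_j^s\|^2&\le\|wP_{k_{j-1}}M_{(k_{j-1})}\|^2\le\kappa^2\|wY_{j-1}\|^2&&(j>1).\end{aligned}\tag{4}$$

Moreover, $\Omega_j$ and $Y_j$ change by at most $\|M-M'\|$ when $M$ is replaced by $M'$. This follows by applying the second sketch inequality to columns and then to rows. Introduce

$$Z_j=\begin{pmatrix}0&Y_j\\Y_j^\dagger&0\end{pmatrix},\qquad\tilde\Omega_j^s=\begin{pmatrix}0&\Omega_j^s\\0&0\end{pmatrix}.$$

For even $f$ with $f(0)=0$, the diagonal blocks of $f(Z_j)$ are $U_jf(\Sigma_j)U_j^\dagger$ and $V_jf(\Sigma_j)V_j^\dagger$. For odd $f$, its lower left block is $V_jf(\Sigma_j)U_j^\dagger$. Therefore $\hat A_j^s$ is a fixed block of $f_1(Z_{j-1})\,\tilde\Omega_j^s\,f_2(Z_j)$, where $f_1,f_2$ are as in Lemma 4, with $a_1=(j-1)/r$ and $a_2=1-j/r$. At the ends of the chain the missing leg is omitted. In particular, $\hat A_j$ does not depend on the choice of singular vectors.

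The matrices acting on the two legs are $Z_{j-1}$ and $Z_j^T$. They have rank at most $2b$, and (4) implies (2) for them. Lemma 4 thus applies with $g\le2$, $\gamma=1/r$ and $\epsilon=\sqrt2\|M-M'\|$. The resulting constant is at most $\sqrt2(4\kappa\sqrt b+6\kappa+1)\le16\kappa\sqrt b$. ∎

*Proof of $1\Rightarrow2$ in Theorem 1.* Apply Proposition 5 with $r=N$ and the sketches of Lemma 3. The widths are $\min(\delta_k,\delta_{N-k})$. Larger widths are obtained by padding with zeros. ∎

This canonical form can be computed from the black box alone. The entries of $Y_j$ and $\Omega_j$ are fixed linear combinations of the values of the model on at most $N(d+1)\delta_N^2$ inputs, and the same inputs serve for every model.

## 5 Regularity from bond dimension

The exponent $1/N$ is small, and one may hope that moderately wider bonds give a Lipschitz or holomorphic form. Let $w(\gamma)$ be the least value of $\max_km_k$ over all $\gamma$-Hölder canonical forms. By Theorem 1, $w(\gamma)=\delta_{\lfloor N/2\rfloor}$ for $0<\gamma\le1/N$. The remaining exponents are covered by the next result.

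**Theorem 2.** *(a) If $1\le r\le N$ is an integer and $\frac1{r+1}<\gamma\le\frac1r$, then*

$$d^{\lfloor N/2r\rfloor}\le w(\gamma)\le\delta_{\lfloor N/2\rfloor}\,d^{\lceil N/2r\rceil}.$$

*(b) A Lipschitz canonical form of widths $\boldsymbol m$ exists if and only if $m_k\ge\min(d^k,d^{N-k})$ for all $k$. The same condition is necessary and sufficient for a holomorphic map $\alpha:\mathcal B^\circ\to\mathcal W_{\boldsymbol m}$ with $\pi\circ\alpha=\mathrm{id}$.*

The lower bounds come from directions in which $\pi$ is flat to high order. The first-order version of this idea is familiar from low-rank optimization [18].

**Lemma 6.** *Suppose that $0=k_0<\dots<k_g=N$ and $m_{k_{i-1}}m_{k_i}<d^{k_i-k_{i-1}}$ for all $i$. For every $A\in\mathcal W_{\boldsymbol m}$ there are a standard basis tensor $e$ and $c>0$ such that, for $0<\epsilon\le1$ and $A'\in\mathcal W_{\boldsymbol m}$,*

$$\pi(A')=\pi(A)+\epsilon e\quad\Longrightarrow\quad\|A'-A\|\ge c\,\epsilon^{1/g}.$$

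*Proof.* For a string $s$ of physical indices on the $i$-th interval, let $A^s$ be the product of the matrices of $A$ along it. There are more such matrices than the dimension of the space containing them, so there is a nontrivial relation $\sum_s\phi_i(s)A^s=0$. The matrix polynomial $\Phi_i(A')=\sum_s\phi_i(s)A'^s$ therefore vanishes at $A$.

The functional $\phi=\phi_1\otimes\dots\otimes\phi_g$ satisfies $\phi(\pi(A'))=\Phi_1(A')\cdots\Phi_g(A')$. Hence $\phi(\pi(A))=0$, and $|\phi(\pi(A'))|\le C\|A'-A\|^g$ whenever $\|A'-A\|\le1$. Choose $e$ with $\phi(e)\ne0$, and take $c=\min\{1,(|\phi(e)|/C)^{1/g}\}$. ∎

*Proof of Theorem 2.* (a) Put $h=\lfloor N/2r\rfloor$, and suppose that all widths of $\alpha$ are smaller than $d^h$. Split the chain into two end intervals of length at least $h$ and $r-1$ inner intervals of length $2h$. Lemma 6 applies with $g=r+1$ and gives

$$\|\alpha(\epsilon e)-\alpha(0)\|\ge c\,\epsilon^{1/(r+1)}.$$

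Thus $\alpha$ is not $\gamma$-Hölder.

For the upper bound, use Proposition 5 with the sketches of Lemma 3 and $r$ blocks of length at most $\lceil N/r\rceil$. To turn a block into single sites, place its whole tensor at a central site. At the other sites use constant tensors that append their physical index to the bond index and pass both toward the center. At most $\lceil N/2r\rceil$ indices are appended on either side, and the Hölder estimate is unchanged.

(b) Placing the whole of $M$ at site $\lceil N/2\rceil$ in the same way gives an affine canonical form of widths $\min(d^k,d^{N-k})$. This proves sufficiency in both cases. Now suppose that $m_k<\min(d^k,d^{N-k})$ for some $k$. Lemma 6 applies with $g=2$, and excludes a Lipschitz form.

It remains to exclude a holomorphic $\alpha$ on $\mathcal B^\circ$. Let $a$ be the least integer with $d^a>b$. If $N<2a$, full-rank models have $\operatorname{rank}M_{(k)}=\min(d^k,d^{N-k})>m_k$, so they cannot be represented.

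Otherwise, merge the first $a$ sites and the last $a$ sites. Consider MPS $B=(B_1,\dots,B_n)$ on the resulting $n\ge2$ sites, with all bonds of dimension $b$. If every unfolding of every $B_j$ has maximal rank, then $\pi(B)\in\mathcal B^\circ$. Up to transposition, these unfoldings have sizes $db\times b$ and $d^i\times d^{a-i}b$, with $1\le i\le a$. None is square, so the rank conditions fail only on an algebraic set of codimension at least two.

Holomorphic functions extend across such a set, by Riemann's second extension theorem. Hence $\alpha\circ\pi$ extends to an entire map $\beta$. By continuity, $\pi(\beta(B))=\pi(B)$ for all $B$, and $\beta$ is invariant under rescalings $B_j\mapsto\lambda_jB_j$ with $\prod_j\lambda_j=1$. Therefore

$$\beta(0,B_2,\dots,B_n)=\lim_{\lambda\to0}\beta(0,\lambda B_2,\dots,\lambda B_n)=\beta(0).$$

Any standard basis tensor can be written as $e=\pi(B)$. Then $\beta(\epsilon B_1,B_2,\dots,B_n)$ represents $\epsilon e$ and lies within $O(\epsilon)$ of $\beta(0)$. This contradicts Lemma 6 at $A=\beta(0)$. ∎

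The obstruction in (a) is not special to the zero model. For $b\ge2$, Lemma 6 applies equally at any model of bond dimension at most $b-1$, such as the constant model of Section 2.

Randomizing the gauge does not avoid it either, because Lemma 6 concerns all representations. For a random representation of $0$, some $e$ and some rational $c>0$ work with positive probability. Under any coupling, the expected distance to a random representation of $\epsilon e$ is then $\Omega(\epsilon^{1/(r+1)})$.

Finally, the exponential cost remains if the MPS is published in a different smooth architecture.

**Observation 7.** *Let $\Pi:\mathbb R^n\to(\mathbb C^d)^{\otimes N}$ be smooth, and let $\alpha:\mathcal B\to\mathbb R^n$ satisfy $\Pi\circ\alpha=\mathrm{id}$. If $\alpha$ is $\gamma$-Hölder with $\gamma>1/(r+1)$ for an integer $r\ge1$, then $n\ge d^{N/r}-1$.*

*Proof.* Let $V$ be the span of the partial derivatives of $\Pi$ of order at most $r$ at $\alpha(0)$. For any basis tensor $e$, Taylor's theorem places $\epsilon e=\Pi(\alpha(\epsilon e))$ within $O(\epsilon^{\gamma(r+1)})=o(\epsilon)$ of $V$. Thus $e\in V$, and $d^N=\dim V\le\binom{n+r}r\le(n+1)^r$. ∎

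The MPS of Theorem 2 has $d^{N/r}\operatorname{poly}(N,d,b)$ parameters. It is therefore optimal, up to a polynomial factor, among all smooth architectures, including tensor networks with loops and neural networks with smooth activations.

## 6 Examples

For product states ($b=1$), the threshold of Theorem 1 is $m_k=(d-1)\min(k,N-k)+1$.

For $d=b=2$, the dimensions used in the experiments of Ref. [1], one has $\delta_1=2$ and $\delta_k=4(k-1)$ for $k\ge2$. The six-tensor model of that work needs widths $(2,4,8,4,2)$, which are those of an arbitrary tensor. Continuity becomes compatible with compression from $N=8$ onwards. For $N=100$ the results read as follows.

| Requirement on the canonical form | Least possible maximal width |
|---|---|
| Holomorphic outside a null set [1] | $2$ |
| Continuous, or $1/100$-Hölder | exactly $196$ |
| $1/10$-Hölder | between $196$ and $6272$ |
| $1/2$-Hölder | between $2^{25}$ and $196\cdot2^{25}$ |
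| Lipschitz, or holomorphic on $\mathcal B^\circ$ | exactly $2^{50}$ |

Lemma 3 gives no bound on $\kappa$ at the minimal width. Appendix A shows that width $O(N^2db^2\log N)$ allows $\kappa=12$. The resulting form is efficiently computable from the trained tensors, and its Hölder constant $192\sqrt b$ does not depend on $N$.

## 7 Discussion

The exceptional set of the skeleton canonical form can be removed, with no loss of accuracy, by publishing a wider network. The width needed for continuity is polynomial and is known exactly. Holomorphy cannot be retained, even on the full-rank manifold, without giving up compression. At polynomial size, and for fixed $d$ and $b$, a change of size $\epsilon\to0$ in the model can force a change of order $\epsilon^{O(\log N/N)}$ in its parameters.

These statements concern the worst-case sensitivity of exact representations. They do not give differential privacy, and they do not address information that is already visible in the predictions.

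Some quantitative questions remain open. The bounds of Theorem 2(a) differ by a polynomial factor. If continuity is required only on full-rank models, the width must still grow linearly with $N$, and for $b\le d$ at most a constant factor is saved (Appendix B). We do not know the exact threshold in that case, nor for real parameters. Theorem 1 holds on every tree (Appendix C), but both halves of its proof use that each bond separates the network. The corresponding threshold for networks with loops is open.

## A Well-conditioned sketches

We combine sequential Gaussian sketching [19] with the covering argument used for tensor restricted isometries [20].

**Proposition 8.** *For some $n=O(N^2db^2\log N)$ the following holds. Let $T_0=1$ and $T_k=\Gamma_k(T_{k-1}\otimes\mathbb 1_d)$, where the matrices $\Gamma_k$ have $n$ rows and independent real $\mathcal N(0,1/n)$ entries. With probability at least $1-2^{-N}$, all the maps $P_k=T_k/3$ with $1\le k<N$ are $12$-sketches.*

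*Proof.* Let $t$ be a positive integer and $n=4Nt$. A variable $X=\chi_n^2/n$ satisfies

$$\mathbb EX^t=\prod_{i=0}^{t-1}(1+2i/n),\qquad\mathbb EX^{-t}=\prod_{i=1}^t(1-2i/n)^{-1},$$

and both are at most $\exp(4t^2/n)=\exp(t/N)$.

Fix a unit tensor $u$ and apply $\Gamma_1,\dots,\Gamma_k$ in turn. Conditionally on the earlier steps, each step multiplies the squared norm by a convex combination of copies of $X$. To see this, regard the current tensor as a real matrix, with real and imaginary parts as separate columns, and take its singular value decomposition. Jensen's inequality gives $\mathbb E\|T_ku\|^{\pm2t}\le \mathrm e^t$. By Markov's inequality, $\frac12\le\|T_ku\|\le2$ except with probability $2(\mathrm e/4)^t$.

Every unit tensor of bond dimension at most $2b$ has a left-isometric representation. After padding with zeros, its tensors have operator norm at most one when read as matrices whose column index is the right bond. The norm of any MPS is at most the product of these operator norms.

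Consider all representations of unit tensors with bonds $2b$ and these operator norms at most one. In the metric given by the largest operator norm, this set contains a $1/(12N)$-net of size at most $(36N)^{8Ndb^2}$. For a suitable $t=O(Ndb^2\log N)$, a union bound gives $\frac12\le\|T_ku_0\|\le2$ for all $k$ and all tensors $u_0$ of the nets, with probability at least $1-2^{-N}$.

Let $K$ be the supremum of $\|T_ku\|$ over unit tensors of bond dimension at most $2b$. Replacing one site at a time writes such a $u$ as a net tensor $u_0$ plus at most $N$ further tensors. Each of these has bond dimension at most $2b$ and norm at most $1/(12N)$. Hence $K\le2+K/12$, so $K<3$, and $\|T_ku\|\ge\frac12-\frac K{12}\ge\frac14$. Differences of elements of $\mathcal B_k$ have bond dimension at most $2b$, so both sketch inequalities follow. ∎

Each $T_k$ is itself a chain of tensors. The form (1) is therefore obtained from any trained MPS with polynomially many arithmetic operations and $N-1$ singular value decompositions. The sketches are drawn once, and then serve for all models.

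## B Full-rank models

For $b\ge2$, the proof in Section 4.1 uses models of deficient rank. Here we show that an obstruction persists without them.

**Proposition 9.** *Let $\alpha:\mathcal B^\circ\to\mathcal W_{\boldsymbol m}$ be continuous with $\pi\circ\alpha=\mathrm{id}$, and let $1\le k\le N/2$.*

*(a) If $k\ge a=\lceil\log_db\rceil$, then $m_k\ge b+b(d-1)(k-a)$.*

*(b) If $4\le b\le d$, then $m_k>\lfloor(k-1)/7\rfloor\,db^2/20$.*

*Consequently, for $b\le d$ and $N\ge16$, the least maximal width of such a map is $\Theta(Ndb^2)$.*

*Proof.* For a continuous family of full-rank models, the column spaces of $M_{(k)}$ form a vector bundle $E$. The $m_k$ left vectors of $\alpha(M)$ at bond $k$ span a space containing the fiber. Projecting them orthogonally onto it gives $m_k$ sections that generate $E$.

(a) Choose $b$ distinct basis strings $l_i$ of length $a$ that contain every shorter string as a prefix of one of them. Let $l_i'$ be their reversals. Consider

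$$M=\sum_{i=1}^bl_i\otimes u_i\otimes e\otimes\bar u_i\otimes l_i',$$

where the $u_i$ are unit product vectors on $k-a$ sites, and $e$ is a fixed basis tensor on $N-2k$ sites. The choice of strings makes every such $M$ full-rank.

The phases of the $u_i$ cancel, so the family is parametrized by $(\mathbb P^{d-1})^{(k-a)b}$. The bundle $E$ is the sum of the line bundles $\mathbb Cu_i$. Let $x_i$ be their first Chern classes, and put $h=(d-1)(k-a)$. The kernel of the surjection from the trivial bundle of rank $m_k$ onto $E$ has total Chern class $\prod_i(1+x_i)^{-1}$. Its top component is $\pm\prod_ix_i^h\ne0$. The kernel thus has rank at least $bh$, so $m_k-b\ge bh$.

(b) Write $E^n$ for a direct sum of $n$ copies of $E$, and $\mathbb 1$ for the trivial line bundle. Put $c=\lfloor d/2\rfloor$. Call two bundles of rank $b$ over a compact manifold *adjacent* if each embeds in $c$ copies of the other.

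Suppose that $E_1=\mathbb 1^b,E_2,\dots,E_k$ are consecutively adjacent. Extend the sequence by $E_j=E_k$ for $k\le j\le N-k$, and by $E_j=E_{N-j}$ for $N-k\le j<N$. The embedding of $E_j$ in $E_{j-1}^c$ gives $c$ maps $E_j\to E_{j-1}$ with no common kernel. The adjoint of the opposite embedding gives $c$ more, whose images span $E_{j-1}$.

Use these maps as the $A_j^s$, adding a zero map if $d$ is odd, and use fixed matrices of rank $b$ at the two ends. All left blocks are then injective and all right blocks surjective. This gives a continuous family in $\mathcal B^\circ$ with $E\cong E_k$.

Now let $n=\lfloor b/2\rfloor$ and $q=(c-1)(b-1)$. Let $\mathcal Z$ be the manifold of pairs $(S,\Lambda)$, where $S\subset\mathbb C^q$ is an $n$-dimensional subspace and $\Lambda\subset S^n$ is a line. We use the same letters for the tautological bundles. The map $(S,\Lambda)\mapsto\Lambda$ is birational onto $\mathbb P^{qn-1}$, so $c_1(\Lambda)^{qn-1}\ne0$. The bundles

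$$\mathbb 1^b,\qquad\mathbb 1^{b-n}\oplus S,\qquad\mathbb 1^{b-1}\oplus\Lambda,\qquad\mathbb 1^{b-n}\oplus\Lambda^n,\qquad\mathbb 1^n\oplus\Lambda^{b-n}$$

are consecutively adjacent. This follows from $S\subset\mathbb 1^q$ and $\Lambda\subset S^n$, together with $2\le n\le c$ and $b-n+q\le c(b-1)$.

The operation $F\mapsto\Lambda\otimes\bar F$ preserves adjacency. Applied to the first four bundles in reverse order, it continues the chain from the fifth bundle to $\Lambda^b$. Seven steps therefore lead from $\mathbb 1^b$ to $\Lambda^b$.

Let $g=\lfloor(k-1)/7\rfloor$. Over $\mathcal Z^g$, concatenate $g$ such chains, tensoring the $i$-th with $\Lambda_1\otimes\dots\otimes\Lambda_{i-1}$, and repeat the last bundle if necessary. This gives $E_k=L^b$, where $L=\Lambda_1\otimes\dots\otimes\Lambda_g$ and $c_1(L)^{g(qn-1)}\ne0$. Since $m_k$ sections generate $L$, we obtain $m_k>g(qn-1)$.

Finally, $c-1\ge d/5$, $b-1\ge3b/4$, $n\ge2b/5$ and $qn\ge6$, so $qn-1\ge db^2/20$.

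The last claim follows from (a) when $b\le3$, from (b) when $b\ge4$, and from the upper bound of Theorem 1. ∎

## C Trees and real parameters

Consider a tree with $N$ vertices, arbitrary physical dimensions, and a rank bound $b_e\geq1$ on each edge. Removing an edge $e$ leaves two subtrees. Let $\delta_e'$ and $\delta_e''$ be the dimensions of the cones of tensors on these subtrees that obey the remaining rank bounds.

**Proposition 10.** *Theorem 1 holds for tree tensor networks, with the condition $m_e\ge\min(\delta_e',\delta_e'')$ for every edge $e$.*

*Proof.* Properties (P1) and (P2) hold across every edge. The argument of Section 4.1 uses only (P2) and the dimensions of the two cones, so it proves necessity.

For sufficiency, the dimension argument of Lemma 3 gives, for each side of each edge, a sketch of operator norm one with $\delta_e'$ or $\delta_e''$ rows. Let $Y_e$ be $M$ with both sides of $e$ sketched. Let $\Omega_v$ be $M$ with every branch attached to $v$ sketched.

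A nonzero $M$ has a representation whose widths equal its ranks across the edges [21]. As in Proposition 5, $Y_e=J_eK_e$ with $J_e$ injective and $K_e$ surjective. When the $\Omega_v$ are contracted with $Y_e^+$ on each edge, each bond of that representation carries $K_eY_e^+J_e=\mathbb 1$. The contraction therefore returns $M$.

Split $Y_e^+$ as in (1), giving the endpoint $v$ the power $\Sigma_e^{-a_{v,e}}$. Here $a_{v,e}$ is the fraction of the vertices that $e$ separates from $v$. The two exponents on an edge add up to $1$, and those at a vertex add up to $1-1/N$. The inequalities (4) hold on each leg for the same reason as before. Lemma 4, with $g$ equal to the degree of $v$, gives the Hölder exponent $1/N$. ∎

Finally, consider chains with real models and real parameters. Our sketches are real, so the constructions apply unchanged, and so does Lemma 6.

For the lower bound on continuous forms, let $b\ge2$. A complex MPS of bond dimension $\lfloor b/2\rfloor$ has real and imaginary parts of bond dimension at most $b$. Apply a continuous real canonical form to both parts and take the direct sum, with a factor $\mathrm i$ on the second. This gives a continuous complex canonical form of widths $2m_k$. By Theorem 1, $2m_k$ is at least the threshold for bond dimension $\lfloor b/2\rfloor$. For $N$ large compared with $\log_db$, the optimal real width is thus also $\Theta(Ndb^2)$.
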